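\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bsigma}{{\boldsymbol\sigma}}
\newcommand{\balpha}{{\boldsymbol\alpha}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\Buchi}{\mathrm{B\ddot{u}chi}}
\newcommand{\Knw}{\mathit{knw}}
\newcommand{\PW}{\mathsf{pw}}
\newcommand{\GW}{\mathsf{gw}}
\newcommand{\PG}{\mathsf{pg}}
\newcommand{\PGW}{\mathsf{pgw}}

\title{A Short Proof of Decidability for Indistinguishability of Muller Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Indistinguishability of Muller Objectives}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nakanishi, Takata and Seki introduced $\calO$-indistinguishable strategies ($\calO$-IS) and objective-indistinguishability equilibria (OIE) to model players who hide their objectives from an observer. We give a short proof of their main theorem: in finite deterministic turn-based games with Muller objectives, the existence of each is decidable. Once we fix the set of vertices that the outcome visits infinitely often, the definition of an OIE is the definition of a winning strategy in one two-player Muller game. We solve Muller games by two closure rules, so the decidability proof quotes no theorem. Together with classical determinacy, the same rules decide the existence of an $\calO$-IS in polynomial time for all four types of observer, when the objectives are listed explicitly.
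\end{abstract}

\section{Introduction}

The behavior of a user can reveal what she is trying to achieve. Nakanishi, Takata and Seki~\cite{NTS23} modeled this leak by a multiplayer game on a finite graph, watched by an adversary who rules out the objectives that do not fit what he sees. They considered four types of adversary and two ways of resisting him. An $\calO$-indistinguishable strategy ($\calO$-IS) keeps every objective in a given set $\calO$ possible. In an objective-indistinguishability equilibrium (OIE), no player acting alone can make possible an objective that the adversary has ruled out. Their main theorem says that, for Muller objectives, the existence of each is decidable.

The harder part concerns OIE, and its proof in~\cite{NTS23} has four stages. For each type of adversary, an OIE is rewritten as a simultaneous Nash equilibrium for many objective profiles. The outcomes of Nash equilibria are characterized by means of determinacy and punishing strategies. This characterization is extended to several profiles. Finally, an algorithm guesses a subarena and searches it for an outcome. The third stage is incorrect as stated; a four-vertex counterexample is in the Appendix.

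In this paper, we dispense with all four stages. What the adversary concludes from a play depends only on the set of vertices visited infinitely often. Once this set is fixed for the outcome, being an OIE is a requirement on each play separately, and so it is the winning condition of a two-player game. The argument treats the four adversaries at once. It uses no description of equilibrium outcomes, no punishing strategies and no determinacy.

We also prove the fact on which both this argument and~\cite{NTS23} rest, that explicitly listed Muller games can be solved in polynomial time. This takes about a page. The only result that we use without proof is the determinacy of Muller games. It serves only to extend the polynomial bound for $\calO$-IS to the cases left open in~\cite{NTS23}.

\paragraph*{Related work}
The definitions and the decidability statements are those of~\cite{NTS23}. Our references and comparisons are to the arXiv version of July 2023. There is a later journal version~\cite{NTS24}, whose proofs we have not examined and which may differ on the points above.

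The two-player arena that we use is not new. It is Brenguier's deviator game~\cite{Br16}, a relative of the suspect game of Bouyer, Brenguier, Markey and Ummels~\cite{BBMU15}. Brice et al.~\cite{BRSSB24} use its turn-based form, also with the outcome's payoff fixed in advance. Given our Lemma~\ref{lem:inf}, decidability of OIE could also be deduced from general theorems on equilibria with preference relations~\cite{BBMU15,BGR25,BFGR26}. Those theorems rest on suspect games, games of imperfect information and alternating automata, respectively, and on solvers for these. None of them is needed here.

The polynomial bound for explicit Muller games is due to Horn~\cite{Ho08}; see also Liang et al.~\cite{LKTX23}. From Horn we take the idea of treating the winning sets from small to large. Our proof differs in that it adds no gadgets to the arena and constructs no strategy for the opponent. It borrows two classical devices: cycling through targets, as in McNaughton~\cite{Mc93}, and passing to a subtree in which every label keeps recurring, as in Rabin~\cite{Ra72}. Our contribution is the short route through these ideas.

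\paragraph*{Outline}
Section~\ref{sec:prel} fixes notation and reduces a general equilibrium problem to Muller games. Section~\ref{sec:concept} recalls $\calO$-IS and OIE. Section~\ref{sec:results} proves the main theorem, and Section~\ref{sec:conclusion} concludes. The Appendix contains the solution of Muller games and the counterexample.

\section{Preliminaries}\label{sec:prel}

\begin{definition}
A \emph{game arena} $\G=(P,V,(V_p)_{p\in P},v_0,E)$ consists of a finite set $P$ of players, a finite directed graph $(V,E)$ in which every vertex has a successor, an initial vertex $v_0$, and a partition of $V$ into the sets $V_p$ of vertices owned by each player $p$.
\end{definition}

\paragraph*{Play and history}
A \emph{play} is an infinite path from $v_0$, and a \emph{history} is a finite one. For an infinite path $\rho$, we write $\Inf(\rho)$ for the set of vertices that it visits infinitely often.

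\paragraph*{Strategy}
A \emph{strategy} $\sigma_p$ of $p$ assigns to each history ending in $V_p$ a successor of its last vertex. A \emph{strategy profile} $\bsigma$ has one strategy for each player, so it is just one such function on all histories. Its \emph{outcome} $\out(\bsigma)$ is the play that always follows it. Replacing the strategy of $p$ by $\sigma_p$ gives the profile $\bsigma[p\mapsto\sigma_p]$. The \emph{deviators} of a play $\rho=v_0v_1\cdots$ are
\[
\Dev_\bsigma(\rho)=\{p\in P\mid v_i\in V_p \text{ and } v_{i+1}\neq\bsigma(v_0\cdots v_i)\text{ for some } i\}.
\]
Directly from the definitions,
\begin{equation}\label{eq:dev}
\begin{aligned}
\Dev_\bsigma(\rho)=\varnothing &\iff \rho=\out(\bsigma),\\
\Dev_\bsigma(\rho)\subseteq\{p\} &\iff \rho=\out(\bsigma[p\mapsto\sigma_p])\text{ for some }\sigma_p.
\end{aligned}
\end{equation}
In the second line, a suitable $\sigma_p$ is any strategy that follows $\rho$.

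\paragraph*{Objective}
An \emph{objective} is a set of plays. A \emph{Muller objective} $O$ is given by an explicit list $\F_O$ of subsets of $V$, and it consists of the plays $\rho$ with $\Inf(\rho)\in\F_O$. For instance, $\Buchi(U)$ is given by the sets that meet $U$. An \emph{objective profile} is a tuple $\balpha=(O_p)_{p\in P}$ of objectives.

\paragraph*{Winning strategy}
A strategy of $p$ is \emph{winning} for $O$ if all plays that follow it belong to $O$. If there is one, $O$ is \emph{winnable} by $p$. A \emph{Muller game} is played on an arena with two players, Eve and Adam. Eve wins an infinite path if its $\Inf$ set is in a given family $\F$, and Adam wins it otherwise.

\begin{theorem}[Horn~\cite{Ho08}]\label{thm:muller}
Given a Muller game with $\F$ listed explicitly, one can compute in polynomial time the set of vertices from which Eve has a winning strategy.
\end{theorem}
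The Appendix gives a complete proof.

\paragraph*{Nash equilibrium}
Suppose that each player $p$ has a binary relation $\preceq_p$ on $2^V$. We call a profile $\bsigma$ \emph{stable} if
\[
\Inf(\out(\bsigma[p\mapsto\sigma_p]))\preceq_p\Inf(\out(\bsigma))
\qquad\text{for all $p$ and all $\sigma_p$.}
\]
A \emph{Nash equilibrium} (NE) for Muller objectives $(O_p)_{p\in P}$ is the special case in which $J\preceq_p I$ means $J\in\F_{O_p}\Rightarrow I\in\F_{O_p}$.

\begin{theorem}\label{thm:stable}
Given a game arena and relations $(\preceq_p)_{p\in P}$ on $2^V$, it is decidable whether a stable profile exists.
\end{theorem}
\begin{proof}
It suffices to decide, for each $I\subseteq V$, whether some stable profile $\bsigma$ has $\Inf(\out(\bsigma))=I$. By (\ref{eq:dev}), this asks for a profile $\bsigma$ such that, for every play $\rho$ and with $D=\Dev_\bsigma(\rho)$,
\begin{equation}\label{eq:win}
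\bigl(D=\varnothing\Rightarrow\Inf(\rho)=I\bigr)\quad\text{and}\quad
\forall p\in P.\ \bigl(D\subseteq\{p\}\Rightarrow\Inf(\rho)\preceq_p I\bigr).
\end{equation}

We read (\ref{eq:win}) as a winning condition. Eve's positions are the pairs $(v,S)$ with $v\in V$ and $S\subseteq P$, and the game starts at $(v_0,\varnothing)$. At $(v,S)$, Eve recommends a successor $w$ of $v$ by moving to Adam's position $(v,S,w)$. Adam then chooses any successor $u$ of $v$. The next position is $(u,S)$ if $u=w$, and $(u,S\cup\{p\})$ otherwise, where $p$ is the owner of $v$.

The two sides thus build a play $\rho$ of $\G$, while $S$ grows to a final value $D$. Eve wins if (\ref{eq:win}) holds. Both $\Inf(\rho)$ and $D$ can be read off the positions visited infinitely often, from their first and second components. So this is a Muller game, and its winning sets can be listed.

A profile $\bsigma$ gives Eve the strategy of recommending $\bsigma(h)$, where $h$ is the history of $\G$ built so far. Every strategy of Eve plays in this way for some $\bsigma$. Indeed, against a fixed strategy, Adam can build each history $h$ in exactly one way, and we let $\bsigma(h)$ be her recommendation at that point. Against $\bsigma$, Adam can build every play $\rho$, and the final value of $S$ is then $\Dev_\bsigma(\rho)$. Hence the required profile exists if and only if Eve has a winning strategy, which Theorem~\ref{thm:muller} decides.
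\qed
\end{proof}

By intersecting relations, we obtain Theorem~2 of~\cite{NTS23}: given finitely many profiles of Muller objectives, it is decidable whether one strategy profile is an NE for all of them.

\section{Candidate Objectives and Indistinguishability}\label{sec:concept}

Fix a profile $(O_p)_{p\in P}$ of Muller objectives. The adversary considers the objectives in a class $\Omega$, which may be any finite list of Muller objectives. This covers the B\"uchi, co-B\"uchi, parity, Rabin, Streett and Muller classes of~\cite{NTS23}, since each can be effectively listed in this form for a given arena.

The type $\Knw\in\{\PW,\GW,\PG,\PGW\}$ of the adversary says which of the play ($\mathsf p$), the arena ($\mathsf g$) and the winners ($\mathsf w$) he knows. For a player $p$, a profile $\bsigma$ and $O\in\Omega$, consider four statements:
\[
a:\ \out(\bsigma)\in O,\qquad b:\ \out(\bsigma)\in O_p,\qquad
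w:\ O\text{ is winnable by }p,\qquad e:\ O=\varnothing.
\]
The set $\Obj^p(\bsigma)$ of \emph{candidates} consists of the $O\in\Omega$ that satisfy the formula for $\Knw$:
\begin{equation}\label{eq:cand}
\begin{aligned}
\PW&:\ a\Leftrightarrow b, &\qquad \GW&:\ (b\wedge\neg e)\vee(\neg b\wedge\neg w),\\
\PG&:\ a\vee\neg w, & \PGW&:\ (a\wedge b)\vee(\neg a\wedge\neg b\wedge\neg w).
\end{aligned}
\end{equation}
Our main proofs use only that these are Boolean combinations of $a,b,w,e$.

\begin{definition}[\cite{NTS23}]
Let $\calO\subseteq\Omega$.\footnote{This inclusion is automatic for the Muller class and is implicit in the proofs of~\cite{NTS23}. An objective outside $\Omega$ is never a candidate. The inclusion is decidable, because equality of two Muller objectives is an emptiness test as in Lemma~\ref{lem:inf}.}
A strategy $\sigma_p$ is an \emph{$\calO$-IS} if $\calO\subseteq\Obj^p(\bsigma[p\mapsto\sigma_p])$ for all profiles $\bsigma$. It is a \emph{winning $\calO$-IS} if it is also winning for $O_p$.
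\end{definition}

\begin{definition}[\cite{NTS23}]
A profile $\bsigma$ is an \emph{OIE} if $\Obj^p(\bsigma[p\mapsto\sigma_p])\subseteq\Obj^p(\bsigma)$ for all $p$ and $\sigma_p$. It is an \emph{objective-indistinguishability Nash equilibrium} (OINE) if it is also an NE for $(O_p)_{p\in P}$.
\end{definition}

\begin{example}
An OIE need not exist. Let a single player move from $v_0$ to $v_1$ or to $v_2$, where she must stay forever. Let her objective be $\Buchi(\{v_1,v_2\})$, let $\Omega$ be the B\"uchi class, and let $\Knw=\PW$. If she moves to $v_i$, the candidates are the objectives $\Buchi(U)$ with $v_i\in U$. Neither of these two sets contains the other.
\end{example}

\section{Decidability Results}\label{sec:results}

For $I\subseteq V$, let $C_p(I)$ be the set of $O\in\Omega$ that satisfy the formula for $\Knw$ in (\ref{eq:cand}) when $a$ is read as $I\in\F_O$ and $b$ as $I\in\F_{O_p}$.

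\begin{lemma}\label{lem:inf}
We have $\Obj^p(\bsigma)=C_p(\Inf(\out(\bsigma)))$. Given $O\in\Omega$ and $I\subseteq V$, whether $O\in C_p(I)$ can be tested in polynomial time.
\end{lemma}
\begin{proof}
The equality holds because $O$ and $O_p$ are Muller objectives. To evaluate $w$, apply Theorem~\ref{thm:muller} to $\F_O$ with Eve owning $V_p$ and Adam the other vertices. To evaluate $e$, apply it with Eve owning all vertices: she then wins from $v_0$ exactly when $O\neq\varnothing$.
\qed
\end{proof}

\begin{theorem}\label{thm:IS}
Given a game arena, a player $p$, a Muller objective $O_p$, a finite set $\calO\subseteq\Omega$ and any type $\Knw$, the existence of an $\calO$-IS and that of a winning $\calO$-IS are decidable. Both take polynomial time when $O_p$ and the members of $\calO$ are given by explicit lists.
\end{theorem}
\begin{proof}
Call $I\subseteq V$ \emph{good} if $\calO\subseteq C_p(I)$. For a winning $\calO$-IS, require also $I\in\F_{O_p}$. As $\bsigma$ varies, $\out(\bsigma[p\mapsto\sigma_p])$ ranges over the plays that follow $\sigma_p$. By Lemma~\ref{lem:inf}, we are therefore asking whether $p$ wins the Muller game whose winning sets are the good sets. Theorem~\ref{thm:muller} decides this.

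For the time bound, let $\mathcal L$ be the union of $\F_{O_p}$ and all $\F_O$ with $O\in\calO$. For a set outside $\mathcal L$, the statements $a$ and $b$ are false for every $O\in\calO$. So these sets are all good or all bad, and (\ref{eq:cand}) tells us which. If they are bad, we list the good members of $\mathcal L$ and apply Theorem~\ref{thm:muller}. If they are good, we list the bad members of $\mathcal L$ and apply Theorem~\ref{thm:muller} with Eve owning $V\setminus V_p$. We then negate the answer. This is correct by determinacy~\cite{BL69}: from every vertex of a finite Muller game, one of the two sides has a winning strategy.
\qed
\end{proof}

This contains Theorems~3 and~4 of~\cite{NTS23}. There the polynomial bound is stated for a winning $\calO$-IS, and for an $\calO$-IS when $\Knw=\PG$, or when $\Knw=\GW$ and $\varnothing\notin\calO$. These cases do not need determinacy. In the first, the sets outside $\mathcal L$ are bad. In the other two, they are good only if no member of $\calO$ is winnable, and then every set is good.

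\begin{theorem}\label{thm:OIE}
Given a game arena, a profile of Muller objectives, a finite list $\Omega$ of Muller objectives and any type $\Knw$, the existence of an OIE and that of an OINE are decidable.
\end{theorem}
\begin{proof}
Let $J\preceq_p I$ mean $C_p(J)\subseteq C_p(I)$. By Lemma~\ref{lem:inf}, these relations are computable and the OIEs are exactly the stable profiles. For OINE, add the requirement $J\in\F_{O_p}\Rightarrow I\in\F_{O_p}$ to $\preceq_p$. In both cases, apply Theorem~\ref{thm:stable}.
\qed
\end{proof}

This proves Theorems~5 and~6 of~\cite{NTS23}.

\begin{remark}
For $\Knw=\PW$, the displayed definition in~\cite{NTS23} lets $O$ range over all subsets of $V^\omega$, although the examples and proofs there use $\Omega$. The wider reading does not affect Theorem~\ref{thm:IS}, whose proof involves only members of $\calO$. It makes Theorem~\ref{thm:OIE} trivial. For two distinct plays, we can choose their membership in $O$ independently, so that $O$ is a candidate at one and not at the other. Hence a profile is an OIE exactly when no player can change its outcome, and it is then also an NE. If a second play exists, the owner of the vertex where it leaves the outcome can change the outcome. So an OIE or OINE exists exactly when every vertex reachable from $v_0$ has a single successor.
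\end{remark}

\section{Conclusion}\label{sec:conclusion}

For Muller objectives, an $\calO$-IS is a winning strategy in a Muller game on the given arena. An OIE is a winning strategy in one of finitely many Muller games on the deviator arena. Decidability follows without any analysis of equilibrium outcomes or of the individual adversaries. For OIE we aimed only at decidability and made no attempt to optimize the algorithm.

\begin{thebibliography}{10}

\bibitem{BBMU15}
P.~Bouyer, R.~Brenguier, N.~Markey, and M.~Ummels.
\newblock Pure Nash equilibria in concurrent deterministic games.
\newblock {\em Logical Methods in Computer Science}, 11(2:9):1--72, 2015.

\bibitem{Br16}
R.~Brenguier.
\newblock Robust equilibria in mean-payoff games.
\newblock {\em FoSSaCS}, 2016. arXiv:1311.7683.

\bibitem{BRSSB24}
L.~Brice, J.-F. Raskin, M.~Sassolas, G.~Scerri, and M.~van~den Bogaard.
\newblock Pessimism of the will, optimism of the intellect: Fair protocols with malicious but rational agents.
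\newblock arXiv:2405.18958, 2024.

\bibitem{BFGR26}
V.~Bruy\`ere, E.~Filiot, C.~Grandmont, and J.-F. Raskin.
\newblock An automata-based approach to games with $\omega$-automatic preferences.
\newblock arXiv:2602.08549, 2026.

\bibitem{BGR25}
V.~Bruy\`ere, C.~Grandmont, and J.-F. Raskin.
\newblock Games with $\omega$-automatic preference relations.
\newblock arXiv:2503.04759, 2025.

\bibitem{BL69}
J.~R. B\"uchi and L.~H. Landweber.
\newblock Solving sequential conditions by finite-state strategies.
\newblock {\em Trans. Amer. Math. Soc.}, 138:295--311, 1969.

\bibitem{Ho08}
F.~Horn.
\newblock Explicit Muller games are PTIME.
\newblock {\em FSTTCS}, LIPIcs 2, pages 235--243, 2008.

\bibitem{LKTX23}
Z.~Liang, B.~Khoussainov, T.~Takisaka, and M.~Xiao.
\newblock Connectivity in the presence of an opponent.
\newblock {\em ESA}, article 79, 2023.

\bibitem{Mc93}
R.~McNaughton.
\newblock Infinite games played on finite graphs.
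\newblock {\em Annals of Pure and Applied Logic}, 65(2):149--184, 1993.

\bibitem{NTS23}
R.~Nakanishi, Y.~Takata, and H.~Seki.
\newblock A game-theoretic approach to indistinguishability of winning objectives as user privacy.
\newblock arXiv:2307.00334, July 2023.

\bibitem{NTS24}
R.~Nakanishi, Y.~Takata, and H.~Seki.
\newblock Strategies and equilibria on indistinguishability of winning objectives and related decision problems.
\newblock {\em IEICE Trans. Inf. \& Syst.}, advance publication, 2024. doi:10.1587/transinf.2024FCP0010.

\bibitem{Ra72}
M.~O. Rabin.
\newblock {\em Automata on Infinite Objects and Church's Problem}.
\newblock American Mathematical Society, 1972.

\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph*{Solving Muller games}
Fix a Muller game with vertex set $V$ and winning family $\F$. A \emph{subarena} is a nonempty set $X\subseteq V$ in which every vertex has a successor in $X$. In the game on $X$, both sides move within $X$. For $T\subseteq X$, let $W(X,T)$ be the set of vertices from which Eve can ensure, in the game on $X$, that the path visits $T$ or has its $\Inf$ set in $\F$. Our task is to compute $W(V,\varnothing)$. A \emph{core} is a subarena $Z\in\F$ with $W(Z,\varnothing)=Z$.

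\begin{lemma}\label{lem:rules}
Let $X$ be a subarena and $T\subseteq X$. Start with $Y=T$, and enlarge $Y$ by the following rules until neither applies.
\begin{enumerate}
\item Add a vertex of $X\setminus Y$ if it is Eve's and has a successor in $Y$, or if it is Adam's and all its successors in $X$ lie in $Y$.
\item Add all vertices of a core $Z\subseteq X\setminus Y$ if every move of Adam from $Z$ to $X\setminus Z$ ends in $Y$.
\end{enumerate}
The final set $Y$ equals $W(X,T)$.
\end{lemma}
\begin{proof}
Both rules preserve $Y\subseteq W(X,T)$. This is clear for Rule~1. For Rule~2, Eve follows her winning strategy on $Z$. Either the path stays in $Z$ and she wins, or Adam moves into $Y$ and she switches to her strategy from there.

Now let $Y$ be final and $U=X\setminus Y$. Suppose that a strategy $\tau$ witnesses $v\in W(X,T)$ for some $v\in U$. Call a path from $v$ \emph{admissible} if it follows $\tau$ and stays in $U$. Since Rule~1 does not apply, Eve cannot leave $U$ and Adam can always stay in it. So every finite admissible path has an admissible proper extension. Infinite admissible paths avoid $T$, so their $\Inf$ sets are in $\F$.

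For a finite admissible path $h$, let $R(h)$ be the set of last vertices of its finite admissible proper extensions. Choose $h$ such that $Z=R(h)$ is minimal under inclusion. Extending $h$ can only shrink $R$, so $R(h')=Z$ for every finite admissible extension $h'$ of $h$. We can therefore extend $h$ forever, staying in $Z$ and visiting each of its vertices infinitely often. Thus $Z\in\F$.

Each $z\in Z$ ends an admissible extension $h_z$ of $h$, and every admissible step after $h_z$ leads into $Z$. Hence $Z$ is a subarena, and Adam has no move from $Z$ to $U\setminus Z$. In the game on $Z$ from $z$, let Eve continue $\tau$ as if $h_z$ had been played. This produces admissible extensions of $h_z$, so her moves stay in $Z$ and she wins. Thus $Z$ is a core to which Rule~2 applies, a contradiction.
\qed
\end{proof}

\begin{lemma}\label{lem:core}
A subarena $Z\in\F$ is a core if and only if $W(Z,\{s\})=Z$ for all $s\in Z$.
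\end{lemma}
\begin{proof}
Necessity follows from $W(Z,\varnothing)\subseteq W(Z,\{s\})$. Sufficiency is trivial if $|Z|=1$. Otherwise, Eve takes the vertices $s\in Z$ as targets in cyclic order. From the current vertex she follows a strategy for $W(Z,\{s\})$ until $s$ is visited, and then turns to the next target. If some target is never reached, the strategy for that target puts the $\Inf$ set in $\F$. If all targets are reached, the $\Inf$ set is $Z\in\F$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:muller}]
Go through the subarenas $Z\in\F$ in order of increasing size, and test by Lemmas~\ref{lem:rules} and~\ref{lem:core} whether $Z$ is a core. Computing $W(Z,\{s\})$ involves only cores contained in $Z\setminus\{s\}$, and these are already known. Finally, compute $W(V,\varnothing)$ by Lemma~\ref{lem:rules}. There are at most $|\F|\,|V|+1$ such computations. Each applies a rule at most $|V|$ times, and an applicable rule is found by scanning the vertices and the known cores.
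\qed
\end{proof}

\paragraph*{The counterexample}
Consider profiles $\balpha_j=(O^j_p)_{p\in P}$ of prefix-independent objectives. Corollary~1 of~\cite{NTS23} asserts that a play is the outcome of a simultaneous NE for them exactly when it satisfies every $O_p^j$ that $p$ can win from one of her vertices on the play. Algorithm~1 there searches for such a play.

Let $V_1=\{v_0\}$ and $V_2=\{u,x,y\}$, with edges $v_0\to u$, $u\to x$, $u\to y$ and loops at $v_0$, $x$ and $y$. Give both players the objective $\Buchi(\{x\})$ in $\balpha_1$ and $\Buchi(\{y\})$ in $\balpha_2$. Player~1 can win neither objective from $v_0$, so the play $v_0^\omega$ passes the test.

However, no simultaneous NE exists. If the outcome reaches $x$ or $y$, player~2 gains the other objective by changing her move at $u$. If the outcome stays at $v_0$, player~1 gains one of the two objectives by moving to $u$. The other player can deny her each objective separately, but not both at once. Theorem~\ref{thm:stable} is unaffected, because condition (\ref{eq:win}) asks one strategy to meet all the requirements together.

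\end{document}
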